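# Online Quantum State Tomography with a Small Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online algorithms for quantum state tomography (QST) read each Pauli measurement outcome once, but they store a classical estimate whose size is linear in the dimension $d$. We ask what happens when the estimate is kept as a quantum state. The learner sees only classical outcomes, carries $S$ qubits between rounds, and must finally prepare the unknown pure state. We show that $O(\log^2 d)$ qubits suffice for any constant fidelity, given $O(d^{8/3})$ single-shot outcomes or $O(d^{5/3})$ Pauli expectation values. Existing techniques give the exponents $3$ and $2$. Our main technical result is that the exponent $8/3$ is optimal for every learner with $d^{o(1)}$ qubits. We also show that nearly linear memory, even if quantum, is necessary for learning from $\widetilde O(d^2)$ single-shot outcomes.

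## 1 Introduction

### 1.1 Background

A pure state of $n$ qubits can be reconstructed from $\widetilde O(d)$ of its $d^2$ Pauli expectation values, where $d=2^n$ [2]. When these values are estimated by two-outcome measurements, $\widetilde\Theta(d^2)$ copies are needed at constant accuracy [3]. Cai, Jiao, Li, Lu, Yang and You [1] attain both counts online. Their stochastic gradient descent (SGD) algorithm updates a factor $U$ of the estimate $UU^\dagger$ and then forgets the outcome. It stores $O(d)$ numbers. Recent algorithms for basis measurements also have nearly linear running time [4, 5], and they too store the whole vector.

A learner with classical memory cannot store much less. With $S$ bits it has $2^S$ possible outputs, and each has fidelity above $1/4$ with only an $e^{-\Omega(d)}$ fraction of pure states. This argument fails for a quantum learner that only has to *prepare* the state, for example a device receiving the outcomes over a classical link. Quantum memory here processes classical data. This differs from its use for measuring several copies jointly [6].

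The closest earlier work is the quantum oracle sketching of Zhao et al. [7]. Like randomized Hamiltonian simulation [8], it builds a unitary from one small rotation per sample. Emulating $Q$ queries multiplies the sample cost by $Q^2$, which they prove optimal, and their principal component algorithm assumes a good guiding vector. Tomography has no such vector. A random guess has overlap $1/d$, so repeated guessing costs a factor $d$. Amplitude amplification with $Q=\sqrt d$ emulated queries costs the same factor. Either route takes about $d^3$ copies, or about as many expectation values as there are Pauli observables. Noise is known to erase the Grover speedup in related query models [9, 10].

Memory–sample lower bounds are known for planted estimation and detection with classical memory [11, 12], and for parity learning with quantum memory [13, 14]. We know of none that applies to this preparation task.

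### 1.2 Main Results

We keep the data model of [1], with one uniformly random Pauli observable per round, measured $L$ times. How many rounds does a learner need if its memory is far too small to describe the state?

**Theorem 1 (Informal).** *Consider preparing an unknown pure state with any fixed fidelity in $[1/2,1)$.*

- *With $S\gtrsim\log^2d$ qubits, $\widetilde O\big((d+d^2/L)(1+d/S)^{2/3}\big)$ rounds suffice.*
- *For $L=1$ and $S=d^{o(1)}$, at least $d^{8/3-o(1)}$ rounds are necessary.*
- *For $L=1$, the task can be solved in $\widetilde O(d^2)$ rounds if and only if $S=\widetilde\Omega(d)$.*

**Table 1.** Pure states at constant fidelity.

| Method | Memory | Observables | Copies |
|---|---|---|---|
| SGD [1] | $O(d)$ numbers | $\widetilde O(d)$ | $\widetilde O(d^2)$ |
| Search with the tools of [7, 8] | $\mathrm{polylog}\,d$ qubits | $\widetilde O(d^2)$ | $\widetilde O(d^3)$ |
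| This work, $L=d$ | $O(\log^2d)$ qubits | $O(d^{5/3})$ | $O(d^{8/3})$ |
| This work, $L=1$ | $O(\log^2d)$ qubits | one per copy | $O(d^{8/3})$ |
| Lower bound, $L=1$ | $d^{o(1)}$ qubits | one per copy | $d^{8/3-o(1)}$ |

In particular, a vanishing fraction of the Pauli observables still suffices after an exponential reduction in memory.

### 1.3 Overview of the algorithm and its analysis

The memory holds the bosonic coherent state whose amplitudes are the entries of the factor $U$. As in coherent-state communication protocols [15], this takes about $\|U\|_F^2\log d$ qubits, however many entries are nonzero. We alternate two steps. The *drive* adds noisy unbiased estimates of the state to $U$. The *filter* uses fresh data to remove the noise before it fills the memory.

Put $\nu=d+d^2/L$. A filter built from $B$ rounds destroys a fraction $O(\nu/B)$ of the signal, so $k$ filters need $B\approx k\nu$. The noise added between two filters then has squared norm about $d/k^3$. Taking $k\approx(d/S)^{1/3}$ gives $\nu(d/S)^{2/3}$ rounds.

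**Road map of the lower bound.** We compare the true stream with a reference stream in which the state is redrawn for every batch. Under the reference dynamics, $m$ batches together have at most $\sqrt m$ times the maximal influence of one (Lemma 6). A learner can do better only where the true and reference dynamics act differently on its optimal test. Each such difference dissipates part of the second moment of the test (Lemma 7), and the total dissipation is bounded. Balancing the two estimates shows that distinguishability after $N$ batches grows at most like $N^{3/2}/d$.

**Key ingredients.** One batch carries $d^{1-o(1)}$ bits about the state, so a direct change of measure cannot prove Lemma 7. We instead show that any function with $2^{O(S)}$ coordinates admits an integration by parts, as if it were a Gaussian polynomial of degree $O(S)$ (Lemma 4). This is an operator-order relative of the inequalities in [16, 17]. Its bilinear consequence, Lemma 5, is modeled on the Haagerup–Pisier inequality [18]. We also use the hybrid argument [19] and the dyadic decomposition of Rademacher and Menshov.

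## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_2=(\mathbb E\|f\|^2)^{1/2}$ for random vectors. Matrices regarded as vectors carry the Frobenius norm. The symbol $\lesssim$ hides an absolute constant, and $\log$ has base two. The set of Pauli observables is $\mathbb W$. The adjoint $\Phi^*$ of a channel satisfies $\Phi^*(M)^2\preceq\Phi^*(M^2)$ for Hermitian $M$.

A real random vector $g$ is *sub-Gaussian* if $\mathbb Ee^{\langle g,y\rangle}\le e^{C\|y\|^2}$ for all $y$, with $C$ absolute. We use four standard facts.

**(F1)** [20] Let $H_a$ be Hermitian $D\times D$ matrices with $\sum H_a^2\preceq vI$, and let $\xi$ be standard Gaussian. Then $\|\sum\xi_aH_a\|$ has mean at most $\sqrt{2v\ln 2D}$, and it exceeds $t$ with probability at most $2De^{-t^2/2v}$.

**(F2)** (Talagrand; see [21, §8.6].) If $g$ is sub-Gaussian and $\mathcal T$ lies in the unit ball, then $\sup_{y\in\mathcal T}|\langle g,y\rangle|\lesssim\mathbb E\sup_{y\in\mathcal T}|\langle\xi,y\rangle|+t$ with probability at least $1-2e^{-t^2}$. If $\sum H_a^2\preceq I$, we may take $\mathcal T=\{(x^\dagger H_ax)_a:\|x\|=1\}$ and obtain
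$$\mathbb P\Big(\big\|\textstyle\sum g_aH_a\big\|>C(\sqrt{\ln 2D}+t)\Big)\le2e^{-t^2}.\tag{1}$$

**(F3)** (Bakry–Émery; see [22].) Consider a density proportional to $e^{-\varphi}$ on the unit sphere of $\mathbb R^{2d}$, with $d\ge4$. If $\varphi''\ge-d/2$ along unit-speed great circles, then $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2/2d}$ for every 1-Lipschitz $f$.

**(F4)** [23] Consider independent centered Hilbert-space vectors of norm at most $b$ and total variance at most $v$. Some partial sum has norm above $a$ with probability at most $2\exp(-a^2/(2v+2ab/3))$.

The *coherent state* of $U\in\mathbb C^{d\times d}$ is
$$|U\rangle=e^{-\|U\|_F^2/2}\bigoplus_{j\ge0}U^{\otimes j}/\sqrt{j!}.$$
Its photon number $j$ is Poisson with mean $\|U\|_F^2$. Displacement by a known $G$ maps $|U\rangle$ to $|U+G\rangle$, up to a phase. A unitary on the modes acts linearly on the amplitudes and preserves photon number. Coherent states factorize over orthogonal modes.

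## 3 Online QST with Bounded Quantum Memory

Let $\rho_\star=\psi\psi^\dagger$. In round $t$, an observable $A_t\in\mathbb W$ is drawn uniformly. The outcome $y_t$ is the average of $L$ independent signs of mean $\mathrm{Tr}(A_t\rho_\star)$. Rounds are independent.

An *$S$-qubit learner* starts from a fixed state of $S$ qubits. In round $t$ it applies an arbitrary channel determined by $(t,A_t,y_t)$. Stored classical bits count toward $S$. After $T$ rounds, a final channel produces an $n$-qubit state $\rho_T$. The *fidelity* of the learner is $\mathbb E\,\psi^\dagger\rho_T\psi$, with the expectation taken over the data.

### 3.1 Upper bound

Put $Y_t=d\,y_tA_t$ and $\nu=d+d^2/L$. Pauli orthogonality gives
$$\mathbb EY_t=\rho_\star,\qquad Y_t^2=d^2y_t^2I,\qquad \mathbb E\,d^2y_t^2\le\nu.\tag{2}$$
A *filter of length $B$* is the contraction
$$F=\tfrac12(I-W),\qquad W=e^{-i\pi Y_B/B}\cdots e^{-i\pi Y_1/B},$$
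formed from $B$ fresh rounds. The product $W$ is the randomized simulation of [8].

**Lemma 1.** *With $\lambda=5\nu/B$, we have $\|\mathbb EF-\rho_\star\|\le\lambda$ and $\mathbb E(F-\rho_\star)^\dagger(F-\rho_\star)\preceq\lambda I$.*

*Proof.* See Section 4.1. ∎

The map $|U\rangle\mapsto|FU\rangle$ can be performed online. Split the amplitudes as $(U,U)/\sqrt2$, and apply the factors of $W$ to the second part as they arrive. Then recombine the parts into $((I-W)U,(I+W)U)/2$ and discard the second one.

> **Algorithm 1: Drive and filter (one attempt).**
> **Input:** integers $k,B,B'$.
> 1. Start from the vacuum, $U=0$.
> 2. For $j=1,\dots,2k$:
>    - If $j\le k$, update $U\leftarrow U+Y_t/(kB)$ in each of the next $B$ rounds.
>    - Update $U\leftarrow F_jU$, where $F_j$ is a fresh filter of length $B$.
> 3. Measure the photon number, and keep the row register $\mathbb C^d$ of one photon. If there is no photon, take any state.
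> 4. Using one control qubit and $B'$ fresh rounds, measure this register with Kraus operators $(I\mp W)/2$. Accept the register on the outcome $(I-W)/2$.

**Theorem 2.** *There is a constant $C$ such that the following holds for $C\log^2d\le S\le d/\log d$, $L\ge1$ and $0<\epsilon<1$. Some $S$-qubit learner has fidelity at least $1-\epsilon$ for every pure state, using*
$$T=O\!\left(\Big(d+\frac{d^2}{L}\Big)\Big[\Big(\frac{d\log^2d}{S}\Big)^{2/3}+\frac1\epsilon\Big]\log\frac2\epsilon\right)$$
*rounds.*

*Proof.* See Section 4.2. ∎

For $\epsilon\le d^{-2/3}$ and $L\le d$, this uses $\widetilde O(d^2/\epsilon)$ copies with only $O(\log^2d)$ qubits. That is the copy count of SGD at the same infidelity.

### 3.2 Lower bound

**Theorem 3.** *There is a constant $c>0$ such that the following holds for $L=1$ and $\log d\le S\le cd/\log^2d$. If an $S$-qubit learner has fidelity at least $1/2$ on average over uniformly random $\psi$, then*
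$$T\ge c\,\max\left\{\frac{d^{8/3}}{S^{16/3}\log^5d},\ \frac{d^{5/2}}{S^{1/2}\log^4d}\right\}.$$

*Proof.* See Sections 4.3–4.5. ∎

Theorems 2 and 3 together imply Theorem 1.

**Remark 1.** The exponents match when $S=d^{o(1)}$ and when $S=d^{1-o(1)}$. We do not determine the optimal exponent between these regimes, and we do not prove that $5/3$ is optimal for large $L$. Our bounds count rounds and qubits, not gates.

## 4 Proofs

### 4.1 Proof of Lemma 1

Taylor's formula and (2) give $\|\mathbb Ee^{-i\pi Y_t/B}-e^{-i\pi\rho_\star/B}\|\le\pi^2(\nu+1)/(2B^2)$. Let $R=e^{-i\pi\rho_\star}=I-2\rho_\star$. By independence and telescoping, $\|\mathbb EW-R\|\le\pi^2\nu/B\le2\lambda$. Both claims now follow from the identities
$$F-\rho_\star=\tfrac12(R-W),\qquad (R-W)^\dagger(R-W)=R(R-W)+(R-W)^\dagger R.\qquad∎$$

### 4.2 Proof of Theorem 2

Take $k=\lceil C_1(d\log^2d/S)^{1/3}\rceil$ for a large constant $C_1$, and take $B=\lceil1000k\nu\rceil$. Then $k\ge\log d$ and $\lambda\le1/(200k)$. We first analyze the algorithm without a memory limit.

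**Signal and noise.** Let $G_j$ be the total drive in epoch $j$, with $G_j=0$ for $j>k$. Then $U_j=F_j(U_{j-1}+G_j)$. For $j\le k$, we have $\mathbb EG_j=\rho_\star/k$ and $\mathbb E(G_j-\mathbb EG_j)^2\preceq I/(1000k^3)$. Write $U_j=U_j'+U_j''$, where
$$U_j'=\frac1k\sum_{i\le\min(j,k)}F_j\cdots F_i\,\rho_\star,\qquad U_j''=\sum_{i\le\min(j,k)}F_j\cdots F_i\,(G_i-\mathbb EG_i).$$

Clearly $\|U_j'\|_F\le1$. The mean of a product of at most $2k$ filters is within $2k\lambda$ of $\rho_\star$. Hence
$$\mathbb E\|U'_{2k}-\rho_\star\|_F^2\le2-2\,\mathrm{Re}\,\mathrm{Tr}(\rho_\star\mathbb EU'_{2k})\le4k\lambda\le0.02.$$
Given the filters, the summands of $U_j''$ are independent and centered. So $\mathbb E\,U_j''U_j''^\dagger\preceq I/(1000k^2)$, and therefore $\mathbb E\|\rho_\star U_j''\|_F^2\le1/(1000k^2)$.

**Norm control.** With probability at least $0.8$, the following all hold.

1. $\|U'_{2k}-\rho_\star\|_F\le1/2$.
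2. $\|\rho_\star U_j''\|_F\le1/4$ for every $j$.
3. Each filter satisfies $\|(F_j-\rho_\star)U\|_F\le\|U\|_F/2$ on its input $U$.
4. Within each epoch, all centered partial sums of the drive have norm at most $a=C_2\sqrt{d\log d/k^3}$.

Indeed, Markov's inequality bounds the first three failure probabilities by $0.08$, $0.032$ and $0.04$. For the last, the increments have norm at most $\sqrt d/k^2$ and total variance at most $d/k^3$. Since $k\ge\log d$, (F4) gives failure probability at most $0.01$ for an absolute constant $C_2$.

On this event $\|\rho_\star U_j\|_F\le5/4$. Using $(I-\rho_\star)F_j=(I-\rho_\star)(F_j-\rho_\star)$, we get
$$\|U_j\|_F\le\tfrac54+\tfrac12\big(\|U_{j-1}\|_F+\|G_j\|_F\big).$$
Since $\|G_j\|_F\le a+1$, it follows that $\|U_j\|_F\le a+4$, and that the amplitudes have norm at most $2a+5$ at all times. The last $k$ epochs have no drive, so $\|U_{2k}\|_F\le5/2+2^{-k}(a+4)\le3$. Also $\|\rho_\star U_{2k}\|_F\ge1/4$.

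With $x=\|U_{2k}\|_F^2$, Step 3 therefore gives fidelity at least
$$\frac{1-e^{-x}}{x}\,\|\rho_\star U_{2k}\|_F^2\ge\frac1{16(1+x)}\ge\frac1{160}.$$

**Memory.** Let $K=\lfloor S/(4\log d)\rfloor$. After each displacement, test whether there are more than $K$ photons, and reset to the vacuum if so. The space of at most $K$ photons in $2d^2$ modes has dimension at most $(2d^2+1)^K\le2^{3S/4}$. This leaves room for Step 4 and for a saved output.

For large $C_1$ and $C$, we have $(2a+5)^2\le K/6$ and $K\ge10\log d$. On the event above, the Poisson tail beyond $K$ is then at most $2^{-K}$. Each of the $kB=O(d^3)$ tests thus changes the ideal state by $O(2^{-K/2})$ in trace norm. The register produced in Step 3 has average fidelity at least $0.8/160-O(d^{-2})\ge1/250$.

**Refinement.** Let $\lambda'=\epsilon/10^4$ and $B'=\lceil5\nu/\lambda'\rceil$. By Lemma 1, the accepted branch of Step 4 has weight at least $(250^{-1/2}-\sqrt{\lambda'})^2\ge1/400$ on $\psi$. Its weight on $\psi^\perp$ is at most $\lambda'$. The infidelity given acceptance is therefore below $\epsilon/2$.

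Make $\lceil400\ln(2/\epsilon)\rceil$ attempts and output the first accepted register. All attempts fail with probability at most $\epsilon/2$. Each takes $3kB+B'=O(\nu(k^2+1/\epsilon))$ rounds. ∎

### 4.3 Reduction to Gaussian batches

From now on the hypotheses of Theorem 3 are in force, so $d$ is large. We may assume $T\le d^3$. Divide the stream into $N=\lceil T/B\rceil$ batches of length $B$, padding the last one. For a large constant $C_0$, set
$$q=\lceil C_0\ln d\rceil,\qquad\gamma=2\sqrt{Bq},\qquad\beta=q^2S/d.$$
The length $B$ is chosen in Section 4.5. It always satisfies
$$24\,q\gamma\le d.\tag{3}$$

Identify $\mathbb C^d$ with $\mathbb R^{2d}$, and let $(e_a)$ be a real orthonormal basis. For a batch $A_1,\dots,A_B$, put $\theta_j(u)=u^\dagger A_ju$. For any Hilbert-space vectors $c_1,\dots,c_B$, define the symmetric real-bilinear map
$$\dot c(u,v)=\sum_j2\,\mathrm{Re}(v^\dagger A_ju)\,c_j .$$

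**Lemma 2.** *With probability $1-O(1/d)$, every batch satisfies $\sum_j|v^\dagger A_ju|^2\le\gamma$ for all unit $u,v$, and*
$$\sum_a\|\dot c(u,e_a)\|^2\le4\gamma\sum_j\|c_j\|^2,\qquad\sum_{a,b}\|\dot c(e_a,e_b)\|^2\le8dq\sum_j\|c_j\|^2\tag{4}$$
*for all unit $u$ and all $(c_j)$.*

*Proof.* We use the small-bias argument of [24]. For $P\in\mathbb W$, write $\sum_jA_jPA_j=\lambda_PP$. If $P\ne I$, then $\lambda_P$ is a sum of $B$ independent uniform signs. By union bounds, with the stated probability all these $|\lambda_P|$ are at most $\sqrt{Bq}$, and no observable occurs more than $q$ times in a batch. Then
$$\sum_j|v^\dagger A_ju|^2=\frac1d\sum_P\lambda_P(u^\dagger Pu)(v^\dagger Pv)\le\frac Bd+\sqrt{Bq}\le\gamma.$$

It suffices to prove (4) for real scalars $c_j$. With $H=\sum c_jA_j$, the two left sides equal $4\|Hu\|^2$ and $8\|H\|_F^2$. The first claim gives $\|H\|^2\le\gamma\sum c_j^2$. The multiplicity bound gives $\|H\|_F^2\le dq\sum c_j^2$. ∎

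Next we replace the outcomes of each batch by
$$x=z+g/\sqrt q,\qquad z=\theta(\psi)+\xi/\sqrt q,$$
where $\xi,g\in\mathbb R^B$ are independent standard Gaussian vectors. From $x_j$, the learner can draw a sign whose mean is $x_j$ clipped to $[-1,1]$. It uses $+1$ if $A_j=I$.

If $|\theta_j(\psi)|\le1/2$, this reproduces the true outcome up to $2e^{-q/16}$ in total variation. By (F3), that condition holds for all nonidentity observables, except with probability $2d^2e^{-\Omega(d)}$.

We can therefore fix observables satisfying Lemma 2, together with a learner for the Gaussian data whose average fidelity is at least $1/3$. Batch $t$ acts by a channel $\Lambda_{t,x}$ that is continuous in $x$. Define:

- $\Phi_t^u$, the mean of $\Lambda_{t,x}$ when the unknown vector is $u$;
- $\bar\Phi_t$, the average of $\Phi_t^u$ over uniform $u$;
- the *reference states* $\sigma_t=\bar\Phi_t\sigma_{t-1}$, where $\sigma_0$ is the initial state.

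The reference states do not depend on $\psi$.

**Interpolation.** Draw a uniform unit vector $e$ orthogonal to $\psi$ in $\mathbb R^{2d}$. For $s\in[0,\pi]$, put
$$u=\psi\cos s+e\sin s,\qquad v=\partial_su,\qquad z=\theta(u)+\xi/\sqrt q .$$
The law of $(u,v,z)$ does not depend on $s$, and $\psi=u\cos s-v\sin s$.

Let $\vartheta$ be independent of all these variables and distributed as the angle between two independent uniform unit vectors. At $s=0$ the batch is generated by $\psi$. At $s=\vartheta$ it is generated by a uniform vector independent of $\psi$. Differentiating the Gaussian density gives, for bounded $f$,
$$\partial_s\,\mathbb Ef(x,\psi)=\sqrt q\;\mathbb E\sum_j2\,\mathrm{Re}(v^\dagger A_ju)\,g_j\,f(x,\psi).\tag{5}$$

Call $z$ *good* if $\|\sum z_jA_j\|\le2\gamma$.

**Lemma 3.** *The vector $z$ is good with probability at least $1-2de^{-2q^2}$. Given a good $z$, the vector $\sqrt d\,u$ is sub-Gaussian. Given $(u,z)$, so is $\sqrt d\,v$. Consequently, for good $z$ and vectors $c_j$ determined by $z$,*
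$$\mathbb E\Big[d\,\|\dot c(u,v)\|^2+\sum_a\big(\|\dot c(u,e_a)\|^2+\|\dot c(v,e_a)\|^2\big)\,\Big|\,z\Big]\lesssim q\sum_j\|c_j\|^2.\tag{6}$$

*Proof.* Lemma 2 gives $\|\sum\theta_j(u)A_j\|\le\gamma$ for every unit $u$. The first claim then follows from (F1).

The posterior density of $u$ is proportional to $e^{-\varphi}$, where $\varphi(u)=\frac q2\|z-\theta(u)\|^2$. Along a unit-speed great circle, $\theta_j''=2\theta_j(u')-2\theta_j(u)$. For good $z$, condition (3) gives
$$\varphi''\ge-4q\Big\|\sum_j(z_j-\theta_j(u))A_j\Big\|\ge-12q\gamma\ge-d/2.$$
The posterior is invariant under $u\mapsto-u$, so (F3) proves the second claim.

Given $(u,z)$, the vector $v$ is uniform on the unit sphere of $u^\perp$, which proves the third. Both conditional covariances are thus $O(1/d)$ in operator norm, and (6) follows from the second bound in (4). ∎

### 4.4 Key lemmas

Operators on scalar functions act on vector-valued functions coordinatewise.

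**Lemma 4.** *Fix a constant $c_0\ge1$. On one probability space, let $g=(g_a)$ be sub-Gaussian, and let $f$ be a random vector whose dimension and norm are at most $2^{c_0S}$. There are an orthogonal projection $\Pi$ on $L^2$, of rank at most the dimension of $f$, and operators $J_a=\Pi J_a\Pi$ such that*
$$\Pi g_a\Pi=J_a+J_a^\dagger,\qquad\sum_aJ_a^\dagger J_a\preceq O(c_0S)\,I.$$
*Moreover, $\|f-\Pi f\|_2\le2^{-c_0S}$, we have $\|\Pi f\|\le\|f\|$ pointwise, and $\|\Pi\phi\|_\infty\le2^{3c_0S}\|\phi\|_2$ for all $\phi$.*

*Proof.* After a unitary change of basis, the coordinates of $f$ are orthogonal in $L^2$. Let $\Pi$ project onto the span of those whose $L^2$ norm is at least $2^{-2c_0S}$. Normalize these coordinates and collect their complex conjugates in a vector $\phi_0$. Then $\mathbb E\phi_0\phi_0^\dagger=I$ and $\|\phi_0\|\le2^{3c_0S}$. This proves the last three claims.

In this basis, $\Pi g_a\Pi$ has matrix $G_a=\mathbb E\,g_a\phi_0\phi_0^\dagger$. We show that, for some $\kappa=O(\sqrt{c_0S})$, the tuple $(G_a)$ belongs to the compact convex set
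$$\mathcal K=\Big\{(J_a+J_a^\dagger)_a:\ \sum J_a^\dagger J_a\preceq\kappa^2I\Big\}.$$

Let $(H_a)$ be any tuple of Hermitian matrices, and put $Q=(\sum H_a^2)^{1/2}$. All $H_a$ are supported on the range of $Q$, and we take inverses there. The choice $J_a=\kappa H_aQ^{-1}$ shows that the support function of $\mathcal K$ at $(H_a)$ is at least $2\kappa\,\mathrm{Tr}\,Q$.

Set $Q'=Q+\sum H_aQ^{-1}H_a$. Then $\mathrm{Tr}\,Q'=2\,\mathrm{Tr}\,Q$, and
$$\sum H_aQ'^{-1}H_a\preceq\sum H_aQ^{-1}H_a\preceq Q'.$$
So (1) applies to $\zeta=\|\sum g_aQ'^{-1/2}H_aQ'^{-1/2}\|$. For a sufficiently large $\kappa=O(\sqrt{c_0S})$, independent of $(H_a)$, it gives
$$\sum\mathrm{Tr}(H_aG_a)\le\mathbb E\big[\zeta\,\phi_0^\dagger Q'\phi_0\big]\le\big(\kappa-1+2^{6c_0S}\,\mathbb E(\zeta-\kappa+1)_+\big)\mathrm{Tr}\,Q'\le2\kappa\,\mathrm{Tr}\,Q.$$
Thus no hyperplane separates $(G_a)$ from $\mathcal K$. ∎

When the lemma is applied conditionally, we choose the tuple $(J_a)$ of least Hilbert–Schmidt norm, which makes it measurable.

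In each application below, all dimensions and norms are $2^{O(S)}$. Since $S\ge\log d$, enlarging $c_0$ makes the error from replacing $f$ by $\Pi f$ smaller than any prescribed fixed power of $1/d$. We call such errors *negligible*. Values of $z$ that are not good also contribute negligibly, because the corresponding conditional expectations are bounded by $\mathrm{poly}(d)$.

**Lemma 5.** *Let $u,v$ be random unit vectors in $\mathbb R^{2d}$. Assume that $\sqrt d\,u$ is sub-Gaussian and that $\sqrt d\,v$ is sub-Gaussian given $u$. Let $\Gamma$ be a fixed symmetric real-bilinear map with operator values, and put $\Gamma_{ab}=\Gamma(e_a,e_b)$. Let $w,w'$ be vector-valued functions of $(u,v)$. If all dimensions and norms are $2^{O(S)}$, then up to a negligible error,*
$$\begin{aligned}|\mathbb E\langle w',\Gamma(u,v)w\rangle|\lesssim{}&\sqrt{\frac Sd}\,\|w'\|_2\Big(\sum_a\|\Gamma(u,e_a)w\|_2^2+\sum_a\|\Gamma(v,e_a)w\|_2^2\Big)^{1/2}\\&+\frac Sd\,\|w'\|_2\Big(\sum_{a,b}\|\Gamma_{ab}w\|_2^2\Big)^{1/2}+\frac Sd\,\|w\|_2\Big(\sum_{a,b}\|\Gamma_{ab}^\dagger w'\|_2^2\Big)^{1/2}.\end{aligned}$$

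*Proof.* Conditionally on $u$, apply Lemma 4 to $\sqrt d\,v$ and $f=(w,w')$. After rescaling, $\Pi v_a\Pi=J_a+J_a^\dagger$ and $\sum J_a^\dagger J_a\preceq O(S/d)I$. These operators commute with multiplication by functions of $u$.

Replacing $w,w'$ by their projections changes both sides negligibly, so assume that they are fixed by $\Pi$. With $y_b=\sum_a\Gamma_{ab}J_aw$, we have
$$\mathbb E\langle w',\Gamma(u,v)w\rangle=\sum_a\mathbb E\langle J_aw',\Gamma(u,e_a)w\rangle+\sum_b\mathbb E\,u_b\langle w',y_b\rangle.\tag{7}$$
By Cauchy–Schwarz, the first sum is bounded by the first term of the claim.

We can also write $y_b=\Pi\,\Gamma(v,e_b)w-\sum_aJ_a^\dagger\Gamma_{ab}w$. Therefore
$$\sum_b\|y_b\|_2^2\lesssim\sum_b\|\Gamma(v,e_b)w\|_2^2+\frac Sd\sum_{a,b}\|\Gamma_{ab}w\|_2^2.\tag{8}$$

The vector $(w',(J_aw)_a)$ is bounded pointwise by $2^{O(S)}$, by the last claim of Lemma 4. Apply that lemma to this vector and to $\sqrt d\,u$, now on the whole probability space and with a larger $c_0$. This gives operators $J_b'$ with $\sum J_b'^\dagger J_b'\preceq O(S/d)I$. Up to a negligible error, the second sum in (7) equals
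$$\sum_b\mathbb E\langle J_b'w',y_b\rangle+\sum_{a,b}\mathbb E\langle\Gamma_{ab}^\dagger w',J_b'J_aw\rangle.$$
Apply Cauchy–Schwarz to both sums. Use (8) for the first, and $\sum_{a,b}\|J_b'J_aw\|_2^2\lesssim(S/d)^2\|w\|_2^2$ for the second. ∎

For $p\le t$, define the summed influence of batches $p+1,\dots,t$ under the reference dynamics:
$$Z_{p,t}=\sum_{i=p+1}^t\bar\Phi_t\cdots\bar\Phi_{i+1}(\Phi_i^\psi-\bar\Phi_i)\,\sigma_{i-1}.$$

**Lemma 6.** *For every Hermitian $H=H(\psi)$ with $\|H\|\le1$,*
$$|\mathbb E\,\mathrm{Tr}(HZ_{p,t})|\lesssim\sqrt{(t-p)\,\beta\;\mathbb E\,\mathrm{Tr}(\sigma_tH^2)}+\beta.$$

*Proof.* In this proof, $x$, $z$ and $g$ collect the variables of all batches $p+1,\dots,t$. Let $\sigma(x)$ be the state that these data produce from $\sigma_p$. For each $z$, apply Lemma 4 to $g$ and $f=\sqrt{\sigma(z+g/\sqrt q)}$. The functions $f_j=J_jf$ satisfy $\sum_j\mathbb E_g\|f_j\|_F^2\lesssim S$, where the sum runs over all these batches.

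Fix $i$. Generate batch $i$ by the interpolation, and generate the other batches from independent uniform vectors. The law of $z$ depends on neither $i$ nor $s$. Form $\dot f^{(i)}$ from the $f_j$ of batch $i$, and set
$$\delta_i^2=q\,\mathbb E\|\dot f^{(i)}(u,v)\|_F^2+d^{-10}.$$
This number does not depend on $s$. Conditioning on the other batches does not change the law of $(u,v)$, so (6) gives $\sum_i\delta_i^2\lesssim\beta$.

Let $a(s)=\mathbb E\,\mathrm{Tr}(H\sigma(x))$ and $b(s)=\mathbb E\,\mathrm{Tr}(H^2\sigma(x))$. By (5) and Lemma 4,
$$a'=2\sqrt q\,\mathrm{Re}\,\mathbb E\langle Hf,\dot f^{(i)}(u,v)\rangle$$
up to a negligible error. The same formula with $H^2$ gives $b'$. Since $\|H\|\le1$, both $|a'|$ and $|b'|$ are at most $2\delta_i\sqrt b+\delta_i^2$.

Grönwall's inequality yields $b(s)\lesssim b(s')+\delta_i^2$ for all $s,s'\in[0,\pi]$. Averaging over $s'=\vartheta$ gives $b(s)\lesssim\mathbb E\,\mathrm{Tr}(\sigma_tH^2)+\delta_i^2$.

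The $i$th summand of $\mathbb E\,\mathrm{Tr}(HZ_{p,t})$ equals $a(0)-\mathbb Ea(\vartheta)$. Its absolute value is therefore $\lesssim\delta_i\sqrt{\mathbb E\,\mathrm{Tr}(\sigma_tH^2)}+\delta_i^2$. Sum over $i$ and apply Cauchy–Schwarz. ∎

**Lemma 7.** *Assume also that $q\gamma S^2\le d$. Fix one batch and a state $\sigma$ independent of $\psi$. For Hermitian $M=M(\psi)$ with $\|M\|\le1$, put*
$$M^-=\Phi^{\psi*}(M),\qquad R=\Phi^{\psi*}(M^2)-(M^-)^2 .$$
*Then*
$$\mathbb E\,\mathrm{Tr}\big[\sigma\,(M^--\bar\Phi^*(M))^2\big]\lesssim\mathbb E\,\mathrm{Tr}(\sigma R)+S^2\beta.$$

*Proof.* The square root of the Choi matrix of $\Lambda_x$ gives a Stinespring isometry $V=V_x$. It is continuous in $x$ and has an environment of dimension $4^S$. Let $M$ act on the output factor. Along the interpolation, define
$$\Delta=(MV-VM^-)\sqrt\sigma,\qquad h(s)=\mathbb E\|\Delta\|_F^2 .$$
Expanding the square gives $h(0)=\mathbb E\,\mathrm{Tr}(\sigma R)$.

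We have $V^\dagger\Delta=(\Lambda_x^*(M)-M^-)\sqrt\sigma$. Jensen's inequality, conditional on $\psi$, then bounds the left side of the claim by $\mathbb Eh(\vartheta)$. By Grönwall's inequality, it suffices to prove
$$|h'|\lesssim h+S^2\beta.\tag{9}$$

Condition on a good $z$, and let $h_z=\mathbb E[\|\Delta\|_F^2\mid z]$. Apply Lemma 4 to $g$ and to the function $g\mapsto V_{z+g/\sqrt q}$. Put
$$V_j=J_jV,\qquad w=M^-\sqrt\sigma,\qquad w'=\Pi\Delta,\qquad\Delta_j=J_j\Delta=MV_j\sqrt\sigma-V_jw .$$

We regard $V_j$ as an operator into the Hilbert space of matrix-valued functions of $g$ with entries in the range of $\Pi$. That space has dimension $2^{O(S)}$. The operators $V_j$ are determined by $z$, while $w$ and $w'$ are functions of $(u,v)$. They satisfy $\|w\|_2\le1$ and $\|w'\|_2^2\le h_z$.

Lemma 4 gives, for every matrix $y$,
$$\sum_j\|V_jy\|_2^2\lesssim S\|y\|_F^2,\qquad\sum_j\|\Delta_j\|_2^2\lesssim Sh_z.\tag{10}$$
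Since $J_j^\dagger=\Pi g_j\Pi-J_j$, we also have, up to a negligible error,
$$V_j^\dagger w'=\mathbb E_g[g_jV^\dagger\Delta]-\mathbb E_g[V^\dagger\Delta_j].$$
Apply Bessel's inequality to the first term and (10) to the second. Up to a negligible error, this gives
$$\sum_j\|V_j^\dagger w'\|_2^2\lesssim Sh_z.\tag{11}$$

By (5) and Lemma 4, the contribution of $z$ to $h'$ is, again up to a negligible error,
$$2\sqrt q\,\mathrm{Re}\,\mathbb E\big[\langle w',M\dot V(u,v)\sqrt\sigma\rangle-\langle w',\dot V(u,v)w\rangle\,\big|\,z\big].\tag{12}$$
By (6) and (10), the first term contributes $O(\sqrt{\beta h_z})$.

For the second term we use Lemma 5 with $\Gamma=\dot V$. The identity $\dot V(u,e_a)w=M\dot V(u,e_a)\sqrt\sigma-\dot\Delta(u,e_a)$ holds, and so does its analogue with $v$ in place of $u$. Bound the first part by (6) and the second by the first inequality of (4). Together with (10), this gives
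$$\sum_a\big(\|\dot V(u,e_a)w\|_2^2+\|\dot V(v,e_a)w\|_2^2\big)\lesssim qS+\gamma Sh_z .$$
The second inequality of (4), with (10) and (11), gives
$$\sum_{a,b}\|\Gamma_{ab}w\|_2^2\lesssim dqS,\qquad\sum_{a,b}\|\Gamma_{ab}^\dagger w'\|_2^2\lesssim dqSh_z .$$

Lemma 5 now bounds the absolute value of (12) by a constant times
$$S\sqrt{q\gamma/d}\;h_z+S\sqrt{\beta h_z}\ \lesssim\ h_z+S^2\beta.$$
Averaging over $z$ proves (9), since all negligible errors are smaller than $\beta$. ∎

### 4.5 Proof of Theorem 3

Write $\Phi^\psi_{p\to t}=\Phi^\psi_t\cdots\Phi^\psi_{p+1}$. If $M_{t-1}=\Phi_t^{\psi*}(M_t)$ for $1\le t\le\ell$, then telescoping gives
$$\mathrm{Tr}\,M_\ell(\Phi^\psi_{0\to\ell}\sigma_0-\sigma_\ell)=\sum_{t=1}^{\ell}\mathrm{Tr}\,M_t(\Phi_t^\psi-\bar\Phi_t)\sigma_{t-1}.\tag{13}$$

**The second bound.** Take $B=\lfloor d^2/(2304q^3)\rfloor$, which satisfies (3). Let $\ell=N$, and let $M_N$ be the image of $\psi\psi^\dagger$ under the adjoint of the output channel.

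The output produced from $\sigma_N$ has average fidelity $1/d$. Lemma 6 with $t-p=1$ and (13) therefore give $1/3-1/d\lesssim N\sqrt\beta$. For small $c$ this forces $N\ge2$. Hence
$$T\ge NB/2\gtrsim d^{5/2}/(q^4\sqrt S).$$

This already implies the first bound unless $q^3S^2\le c_1d$ for a small constant $c_1$. Assume that inequality from now on, and take $B=\lfloor d^2/(2304q^3S^4)\rfloor$. Both (3) and the hypothesis of Lemma 7 then hold.

**A divergence and its test.** For two states $\sigma',\sigma$, put $\omega=\sigma+\sigma'$. Let $X$ be the Hermitian solution of $X\omega+\omega X=\sigma'-\sigma$ supported on the range of $\omega$, and put $\tau=X\omega X$.

Evaluating the equation on eigenvectors of $X$ gives $\|X\|\le1/2$. Multiplying it by $X$ and taking the trace gives $\mathrm{Tr}\,X(\sigma'-\sigma)=2\,\mathrm{Tr}\,\tau$. Positivity of $(\eta I\pm X)\omega(\eta I\pm X)$ gives $\pm(\sigma'-\sigma)\preceq\eta\omega+\tau/\eta$. For $0<\eta\le1/3$ we obtain
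$$\sigma\preceq(1+3\eta)\sigma'+2\tau/\eta,\qquad\sigma'\preceq(1+3\eta)\sigma+2\tau/\eta.\tag{14}$$

For an interval $I=(p,t]$ of batches, let $X_I,\tau_I$ be these matrices for $\sigma'=\Phi^\psi_{p\to t}\sigma_p$ and $\sigma=\sigma_t$. Put $\mathcal D(I)=\mathbb E\,\mathrm{Tr}\,\tau_I$.

Choose an interval that maximizes $\mathcal D(I)/|I|$. Until the last paragraph, relabel it as $(0,\ell]$, and denote its divergence by $\mathcal D$ and its test by $X$. Set
$$M_\ell=X,\qquad M_{t-1}=\Phi_t^{\psi*}(M_t),\qquad R_t=\Phi_t^{\psi*}(M_t^2)-M_{t-1}^2\succeq0.$$

**Total dissipation.** For every $\tau\succeq0$ and $p\le t\le\ell$,
$$\mathrm{Tr}(M_t^2\,\Phi^\psi_{p\to t}\tau)+\sum_{i=t+1}^{\ell}\mathrm{Tr}(R_i\,\Phi^\psi_{p\to i-1}\tau)=\mathrm{Tr}(X^2\,\Phi^\psi_{p\to\ell}\tau).\tag{15}$$
The right side is at most $\mathrm{Tr}\,\tau$. For $p=0$ and $\tau=\sigma_0$, its mean is at most $\mathcal D$.

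We now transfer these bounds to the reference states. The dyadic subintervals of $(0,\ell]$ have at most $q$ different lengths. By maximality, their divergences sum to at most $q\mathcal D$.

Each $(0,t]$ is a union of at most $q$ consecutive dyadic intervals. Applying the first inequality of (14) along them, with $\eta=1/(3q)$, gives
$$\sigma_t\preceq3\,\Phi^\psi_{0\to t}\sigma_0+18q\sum_{\substack{I=(p,p']\text{ dyadic}\\p'\le t}}\Phi^\psi_{p'\to t}\tau_I .$$
Applying (15) to each term yields
$$\max_t\mathbb E\,\mathrm{Tr}(\sigma_tM_t^2)+\sum_t\mathbb E\,\mathrm{Tr}(\sigma_{t-1}R_t)\lesssim q^2\mathcal D.\tag{16}$$

Put $H_t=M_{t-1}-\bar\Phi_t^*(M_t)$, so that $\|H_t\|\le1$. Lemma 7 and (16) give
$$\sum_t\mathbb E\,\mathrm{Tr}(\sigma_{t-1}H_t^2)\lesssim q^2\mathcal D+\ell S^2\beta.\tag{17}$$

**Summation by parts.** Let $m=\lceil\sqrt\ell\,\rceil$. Split $(0,\ell]$ into at most $m$ windows of length at most $m$. We have $Z_{p,p}=0$ and $Z_{p,t}=\bar\Phi_tZ_{p,t-1}+(\Phi_t^\psi-\bar\Phi_t)\sigma_{t-1}$. So the terms of (13) in a window $(p,p']$ sum to
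$$\mathrm{Tr}(M_{p'}Z_{p,p'})+\sum_{t=p+1}^{p'}\mathrm{Tr}(H_tZ_{p,t-1}).$$

The left side of (13) has mean $2\mathcal D$. Apply Lemma 6 to each term above, and then use (16), (17) and Cauchy–Schwarz:
$$\begin{aligned}\mathcal D&\lesssim m\,q\sqrt{m\beta\mathcal D}+\sqrt{m\beta\ell\,(q^2\mathcal D+\ell S^2\beta)}+\ell\beta\\&\lesssim q\,\ell^{3/4}\sqrt{\beta\mathcal D}+\ell^{5/4}S\beta .\end{aligned}$$
Since $q\lesssim S$, it follows that $\mathcal D\lesssim qS\beta\,\ell^{3/2}$.

**Conclusion.** Return to the original labels. By maximality,
$$\mathcal D((0,N])\le N\mathcal D/\ell\lesssim q^3S^2N^{3/2}/d .$$
The second inequality of (14), with $\eta=1/3$, bounds the average fidelity by $2/d+6\mathcal D((0,N])$. This fidelity is at least $1/3$, so $N\gtrsim d^{2/3}/(q^2S^{4/3})$. For small $c_1$ this forces $N\ge2$, and therefore
$$T\ge\frac{NB}2\gtrsim\frac{d^{8/3}}{q^5S^{16/3}}.\qquad∎$$
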